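# Jittered Soft-Maximum Barrier Functions for Almost-Sure Safety with Incompatible Backup Controls

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper shows that random jitter in the arguments of the soft maximum lets a safety filter enforce a finite union of safe sets without switching and without any compatibility among the backup controls. The system is control affine and locally Lipschitz, and the input set is compact and convex. Bounded disturbances may react to the jitter but cannot foresee it. First, suppose that the state is measured exactly and that each set is bounded, open, and robustly invariant under its own locally Lipschitz backup control. Then, a locally Lipschitz filter keeps the state in the union for all time, with probability one, from every initial condition in the union. The filter alters the desired control only in an arbitrarily thin boundary layer, where its gain can be unbounded. If the sets are given by control barrier functions with locally Lipschitz gradients and linear decay bounds, then the same guarantee follows from one affine constraint that is always feasible. Second, for strict barrier functions, a bounded-gain version can run on redundant channels that share the jitter and have separate measurement errors of size $\eta$. For a fixed initial margin, a fixed horizon, and small $\eta$, it fails with probability at most $e^{-c/\eta}$. Third, suppose that safety forces a choice between two separated outcomes and that an adversary selects which of two noncommunicating channels is in command. Then, every deterministic controller can be made to fail, whatever its memory, and every randomized controller can be made to fail with probability at least $e^{-C/\eta}$.

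## 1 Introduction

A control barrier function (CBF) turns a state constraint into an affine constraint on the control, which a quadratic program can enforce in real time [1]. With bounded actuators, the difficulty is to find a set on which this constraint stays feasible. The backup method [2] obtains such a set from the trajectories of a known backup control. A single maneuver often certifies only a small set, so it is natural to use several maneuvers and take the union of their sets.

Rabiee and Hoagg [3] describe each backup set by a soft minimum and combine the sets by a soft maximum. Their barrier constraint can become infeasible, so they monitor it with a linear program and fall back on the backup controls. With one backup, the resulting control is continuous. With several, it uses a discrete index and can jump. Conditions for feasibility of the soft-minimum constraint are given in [4]. Unions are treated by nonsmooth barriers in [5] and by smooth compositions in [6]. The closest recent result is [7], which gives a continuous filter on the exact union if the barrier functions are *conjunctively compatible*. This means that wherever sets overlap, one input satisfies the barrier conditions of all of them.

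Compatibility fails when one backup passes an obstacle on the left and another passes it on the right. A deterministic continuous filter cannot then protect all initial conditions, because some trajectory between the two groups hits the obstacle [8], [9]. The established remedy is switching with hysteresis [8], [10], [11], which gives up continuity.

This paper keeps continuity and uses randomness instead. We add a diffusion, called the *jitter*, to the arguments of the soft maximum. The jitter is internal to the controller, so the input remains admissible. Since the soft maximum is convex, Itô's formula contributes a positive term, and this term covers the conflict among the backups. There are three contributions.

1. With exact state measurement, we obtain almost-sure safety on a bounded union, for all time and from every initial condition in it. Theorem 1 uses one always-feasible barrier constraint. Theorem 2 needs only that each open set be invariant under its own locally Lipschitz backup.
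2. For strict barrier functions, Theorem 3 gives a bounded-gain filter that tolerates measurement errors and disagreement among redundant channels. From a fixed initial margin, its finite-horizon failure probability is exponentially small in the soft-maximum parameter.
3. If safety forces a choice, and command alternates adversarially between two noncommunicating channels, then Theorem 4 shows that randomness is necessary. Hysteresis does not help in this setting, and the exponent in Theorem 3 has the optimal order in the measurement error.

Several ingredients are borrowed. Noise is known to repel trajectories from unstable equilibria [12], and perturbing scores before selecting a leader is standard in online learning [13]. The non-explosion argument follows [14], and barrier functions for plants that are themselves stochastic appear in [15]. Proposition 5 uses extremal aiming [16]. The lower bound adapts the indistinguishability arguments used for distributed consensus [17], [18], where shared randomness is a classical remedy [19]. To our knowledge, the jittered barrier constraint and its guarantees are new.

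## 2 Notation

The Euclidean norm is $\|\cdot\|$, and $a_+\triangleq\max\{a,0\}$. The map $\operatorname{sat}_\Delta$ clips each entry of a vector to $[-\Delta,\Delta]$. For $\rho>0$ and $z\in\mathbb R^\nu$, define

$$
\operatorname{softmax}_\rho(z)\triangleq\frac1\rho\log\Big(\frac1\nu\sum_{j=1}^\nu e^{\rho z_j}\Big),\qquad
P_\rho(z)\triangleq\frac{(e^{\rho z_1},\dots,e^{\rho z_\nu})}{\sum_{j}e^{\rho z_j}}.
$$

**Proposition 1.** Let $p=P_\rho(z)$. Then:

(a) $\max_j z_j-\frac{\log\nu}{\rho}\le\operatorname{softmax}_\rho(z)\le p^{\rm T}z\le\max_j z_j$.

(b) The gradient of $\operatorname{softmax}_\rho$ at $z$ is $p$, and its Laplacian is $\rho(1-\|p\|^2)$. The map $P_\rho$ is $\rho$-Lipschitz.

(c) The derivative of $\operatorname{softmax}_\rho(z)$ with respect to $1/\rho$ lies in $[-\log\nu,0]$.

*Proof.* Keeping only the largest term of the sum gives the first inequality in (a). Let $K\triangleq\sum_jp_j\log(\nu p_j)\in[0,\log\nu]$. Direct calculation shows that $\operatorname{softmax}_\rho(z)=p^{\rm T}z-K/\rho$, that the derivative in (c) is $-K$, and that the gradient and Hessian are $p$ and $\rho(\operatorname{diag}p-pp^{\rm T})$. These identities give the remaining claims. □

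## 3 Problem Formulation

Consider

$$
\dot x=f(x,w)+g(x)u,\qquad x(0)=x_0\in\mathbb R^n. \tag{1}
$$

The disturbance $w$ takes values in a compact set $\mathcal W$. An input is *admissible* if it takes values in a nonempty compact convex set $\mathcal U\subset\mathbb R^m$, whose diameter is $d_{\mathcal U}$. The functions $f$ and $g$ are continuous and locally Lipschitz in $x$, uniformly in $w$. The system in [3] has no disturbance, and its input set is a polytope.

Let $\mathcal S_{\rm s}\subset\mathbb R^n$ be the safe set. Let $h=(h_1,\dots,h_\nu):\mathbb R^n\to\mathbb R^\nu$ be locally Lipschitz, and define

$$
h_*(x)\triangleq\max_jh_j(x),\qquad \mathcal S\triangleq\{x:h_*(x)>0\}=\bigcup_j\{x:h_j(x)>0\}.
$$

We assume that $\mathcal S$ is nonempty, bounded, and contained in $\mathcal S_{\rm s}$. Fix a closed ball $\mathcal X$ that contains every point within distance 1 of $\mathcal S$. Let $\ell>0$ be a common Lipschitz constant of $h_1,\dots,h_\nu$ on $\mathcal X$. Let $\bar v>0$ bound $\|f(x,w)+g(x)u\|$ on $\mathcal X\times\mathcal W\times\mathcal U$, and define $M\triangleq\ell\bar v$. Along any admissible trajectory in $\mathcal S$,

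$$
|\dot h_j|\le M,\qquad|\dot h_*|\le M\qquad\text{for almost all }t. \tag{2}
$$

The controller has access to a standard $\nu$-dimensional Brownian motion $B$ on a filtered probability space that satisfies the usual conditions. A signal is *nonanticipating* if it is progressively measurable. The disturbance $w(t)\in\mathcal W$ and the desired control $u_{\rm d}(t)\in\mathcal U$ are arbitrary nonanticipating signals. They may therefore be chosen by an adversary who knows the design and has seen the state and $B$ up to the present.

Given $\delta>0$, we seek a filter with an internal state $b$, starting at $b(0)=0$ and never jumping, that has these properties:

- **(O1)** For every $x_0\in\mathcal S$, with probability one, $x(t)\in\mathcal S$ for all $t\ge0$.
- **(O2)** The control is admissible and is a locally Lipschitz function of $(x,b,u_{\rm d})$ for $x\in\mathcal S$.
- **(O3)** If $h_*(x)\ge\delta$, then $u=u_{\rm d}$.

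Property (O2) makes $u(t)$ continuous whenever $u_{\rm d}(t)$ is continuous. Property (O3) rules out choosing one backup set at the start and remaining in it. The next definition describes the obstruction to deterministic solutions.

**Definition 1.** Fix a constant $w$. A Lipschitz curve $\Gamma:[0,1]\to\mathbb R^n$ is a *fork with horizon* $T>0$ if there are disjoint nonempty compact sets $\mathcal A_0,\mathcal A_1$ with the following property. Every admissible trajectory that starts on $\Gamma$ and stays in $\mathcal S_{\rm s}$ on $[0,T]$ has $x(T)\in\mathcal A_0\cup\mathcal A_1$. If it starts at the endpoint $\Gamma(i)$, where $i\in\{0,1\}$, then $x(T)\in\mathcal A_i$.

If a controller makes $x(T)$ a continuous function of $x_0$, then the image of $\Gamma$ is connected. Such a controller cannot be safe from every point of a fork.

## 4 A Soft-Maximum Barrier Constraint That Is Always Feasible

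If $h_j$ is continuously differentiable, then its worst-case rate of change is

$$
D_j(x,u)\triangleq\min_{w\in\mathcal W}h_j'(x)f(x,w)+h_j'(x)g(x)u,
$$

which is affine in $u$ and satisfies $|D_j|\le M$ on $\mathcal X\times\mathcal U$. This section uses the following assumption.

**Assumption 1.** Each $h_j$ has a locally Lipschitz gradient. There exist $\alpha>0$ and $\gamma\ge0$ such that, for every $j$ and every $x\in\mathcal S$ with $h_j(x)\ge0$,

$$
\max_{u\in\mathcal U}D_j(x,u)+\alpha h_*(x)\ge\gamma.
$$

The maximizing input can depend on $j$, so no compatibility is assumed. Since $h_*\ge h_j$, the inequality holds with $\gamma=0$ if each $h_j$ is a robust CBF with a linear decay bound. We call the barrier functions *strict* if $\gamma>0$. Assumption 1 remains true if $\alpha$ is increased.

**Remark 1.** Suppose that $\{x:h_*(x)\ge0\}$ is compact and that $\max_uD_j(x,u)>0$ whenever $h_j(x)=h_*(x)=0$. Compactness gives $\gamma,\delta_0>0$ such that $\max_uD_j\ge\gamma$ wherever $0\le h_j\le h_*\le\delta_0$. Thus, the inequality in Assumption 1 holds with this $\gamma$ and $\alpha=(M+\gamma)/\delta_0$.

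**Example 1.** Let $\dot x_1=-x_1$, $\dot x_2=u$, and $\mathcal U=[-1,1]$. Define

$$
e_\pm\triangleq4x_2\mp(1-x_1),\qquad h_\pm\triangleq4-x_1^2-16e_\pm^2,
$$

and let $\mathcal S_{\rm s}=\{x:h_*(x)\ge0\}$, which is the union of two crossing ellipses. Where $h_\pm=0$, we have $|x_1|\le2$, and the input $u=-\operatorname{sign}e_\pm$ gives $\dot h_\pm\ge2x_1^2+64|e_\pm|>0$. Hence, Remark 1 applies.

Both functions vanish at a point with $x_2=0$ and $x_1\in(\frac12,\frac35)$. At that point, $\dot h_++\dot h_-=4x_1(17x_1-16)<0$ for every input, so the barrier functions are incompatible.

Next, let $\Gamma$ be the polygonal curve through $(\frac12,-\frac18)$, $(1,0)$, and $(\frac12,\frac18)$, on which $h_*\ge3$. The half-line $\{x_1\le\frac12,\ x_2=0\}$ does not meet $\mathcal S_{\rm s}$. Every trajectory from $\Gamma$ has $x_1(\log2)\le\frac12$, and trajectories from its endpoints have $x_1\le\frac12$ at all times. Thus, $\Gamma$ is a fork with horizon $\log2$, where $\mathcal A_0$ and $\mathcal A_1$ are the lower and upper parts of $\mathcal S_{\rm s}\cap\{x_1\le\frac12\}$. △

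For a probability vector $p\in\mathbb R^\nu$, define

$$
\psi(x,p,u)\triangleq\sum_jp_jD_j(x,u)+\alpha h_*(x)+2M\big(1-\|p\|^2\big). \tag{3}
$$

If $p$ is the gradient of the soft maximum, then the first two terms have the form of a usual barrier constraint. The third term relaxes the constraint when the weight is divided among several sets. By Proposition 1(b), it equals the Itô term produced by independent Brownian perturbations, each with variance rate $4M/\rho$, in the arguments of $\operatorname{softmax}_\rho$. The next result shows that this relaxation is enough for feasibility.

**Proposition 2.** Let Assumption 1 hold, and let $x\in\mathcal S$. Suppose that $p_k$ is a largest entry of $p$ and that $h_k(x)\ge0$. Then, $\max_{u\in\mathcal U}\psi(x,p,u)\ge\gamma$.

*Proof.* Choose $u\in\mathcal U$ with $D_k(x,u)+\alpha h_*(x)\ge\gamma$. Since $|D_j|\le M$ and $\|p\|^2\le p_k$,

$$
\sum_jp_jD_j\ge D_k-2M(1-p_k)\ge D_k-2M(1-\|p\|^2).
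$$

Substituting into (3) gives the result. □

We enforce the constraint with a quadratic penalty, which makes the minimizer locally Lipschitz. For $v\in\mathcal U$, $c\ge0$, and $\mu>0$, define

$$
u_*(x,p,v;c,\mu)\triangleq\operatorname*{argmin}_{u\in\mathcal U}\ \|u-v\|^2+\mu^2\big(c-\psi(x,p,u)\big)_+^2. \tag{4}
$$

If $\mathcal U$ is a polytope, then (4) is a quadratic program with one slack variable and one barrier constraint, regardless of $\nu$.

**Proposition 3.** Let Assumption 1 hold. Then:

(a) $u_*$ is locally Lipschitz in $(x,p,v,\mu)$.

(b) If $\max_{u\in\mathcal U}\psi(x,p,u)\ge c$, then $\psi(x,p,u_*)\ge c-d_{\mathcal U}/\mu$.

(c) If $\alpha h_*(x)\ge M+c$, then $u_*=v$.

*Proof.* To prove (a), let $J_1,J_2$ be the costs in (4) for two parameter values, with minimizers $u_1,u_2$. The costs are continuously differentiable and strongly convex in $u$. The optimality conditions on $\mathcal U$ give

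$$
2\|u_1-u_2\|^2\le\big(J_1'(u_1)-J_1'(u_2)\big)(u_1-u_2)\le\big(J_2'(u_2)-J_1'(u_2)\big)(u_1-u_2).
$$

The gradient of the cost is locally Lipschitz in the parameters, uniformly in $u\in\mathcal U$, so (a) follows.

To prove (b), note that an input with $\psi\ge c$ has cost at most $d_{\mathcal U}^2$. Hence, $\mu(c-\psi(x,p,u_*))_+\le d_{\mathcal U}$.

To prove (c), note that $x\in\mathcal S$ and $\psi(x,p,v)\ge-M+\alpha h_*(x)\ge c$. Thus, $v$ has zero cost. □

## 5 Almost-Sure Safety with Multiple Backup Controls

This section shrinks the jitter and sharpens the soft maximum as the state approaches the boundary of $\mathcal S$. For $x\in\mathcal S$, write $s\triangleq h_*(x)$ and $z\triangleq h(x)/s$, so that $\max_jz_j=1$. Let the jitter $b\in\mathbb R^\nu$ satisfy

$$
{\rm d}b=-\frac Ms\,b\,{\rm d}t+2\sqrt{Ms}\,{\rm d}B,\qquad b(0)=0, \tag{5}
$$

and define the weights

$$
p(x,b)\triangleq P_{1/s^2}\big(z+\operatorname{sat}_{1/2}(b)\big). \tag{6}
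$$

The weights and the coefficients of (5) are locally Lipschitz on $\mathcal S\times\mathbb R^\nu$. Let $\tau_k$ be the first time at which $s\le1/k$ or $\|b\|\ge k$, and let $\tau_\infty\triangleq\lim_k\tau_k$. If the control satisfies (O2), then the standard existence theorem for stochastic equations with locally Lipschitz coefficients gives a unique solution of (1) and (5) on $[0,\tau_\infty)$.

The next result is the main step. It does not use Assumption 1.

**Proposition 4.** Let $x_0\in\mathcal S$, and let $(x,b)$ solve (1) and (5) on $[0,\tau_\infty)$ under a nonanticipating admissible input. Suppose that there is a constant $\lambda\ge0$ such that, for almost all $t<\tau_\infty$, the weights (6) satisfy

$$
\sum_jp_j\dot h_j+2M(1-\|p\|^2)\ge-\lambda h_*(x). \tag{7}
$$

Then, $\tau_\infty=\infty$ with probability one.

*Proof.* Define

$$
\Phi\triangleq\log s+\operatorname{softmax}_{1/s^2}(z+b),\qquad V\triangleq\frac{\|b\|^2}{2s}-\Phi.
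$$

These are smooth functions of $(s,h,b)$ for $s>0$. By (2), $s$ and $h$ are Lipschitz in time, so Itô's formula applies and has second-order terms only in $b$. Let

$$
\hat p\triangleq P_{1/s^2}(z+b),\qquad r\triangleq\frac{\|b\|}{s},\qquad G\triangleq\sum_j\hat p_j\dot h_j+2M(1-\|\hat p\|^2).
$$

Since $\dot z=(\dot h-z\dot s)/s$, Proposition 1(b) and (c) show that the drift of $\Phi$ is

$$
\frac Gs+\frac{\dot s}{s}\big(1-\hat p^{\rm T}z\big)-\frac Ms\hat p^{\rm T}b-2s\dot sK,
$$

where $K\in[0,\log\nu]$. Here, the Itô term $\frac12(4Ms)s^{-2}(1-\|\hat p\|^2)$ is included in $G/s$.

Proposition 1(a) gives $\hat p^{\rm T}(z+b)\ge1-\|b\|-s^2\log\nu$. Therefore,

$$
0\le1-\hat p^{\rm T}z\le2\|b\|+s^2\log\nu.
$$

Together with $|\dot s|\le M$, this shows that the drift of $\Phi$ is at least

$$
G/s-3Mr-3Ms\log\nu. \tag{8}
$$

The drift of $\|b\|^2/(2s)$ is

$$
-Mr^2-\tfrac12\dot sr^2+2M\nu\le-\tfrac12Mr^2+2M\nu. \tag{9}
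$$

We bound $G$ in two cases. If $\max_j|b_j|\le\frac12$, then $\hat p=p$, and (7) gives $-G/s\le\lambda$. Otherwise, $1/s\le2r$, and $G\ge-M$ gives $-G/s\le2Mr$. Let $\bar s\triangleq\sup_{\mathcal S}h_*$. By (8) and (9), in both cases the drift of $V$ is at most

$$
\lambda+5Mr-\tfrac12Mr^2+2M\nu+3M\bar s\log\nu\le c_1,
$$

where $c_1\triangleq\lambda+13M+2M\nu+3M\bar s\log\nu$.

The integrand of the stochastic integral in ${\rm d}V$ is bounded on $[0,\tau_k]$. Hence,

$$
\mathbb E\,V(t\wedge\tau_k)\le V(0)+c_1t.
$$

Proposition 1(a) also gives

$$
V\ge-\log s-1-\|b\|+\frac{\|b\|^2}{2\bar s}.
$$

Thus, $V$ has a finite lower bound $\underline V$. Moreover, for large $k$, $V(\tau_k)\ge V_k$ on $\{\tau_k<\infty\}$, where the constants $V_k$ tend to infinity. It follows that

$$
\mathbb P(\tau_\infty\le t)\le\mathbb P(\tau_k\le t)\le\frac{V(0)+c_1t-\underline V}{V_k-\underline V}\longrightarrow0
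$$

as $k\to\infty$. Since $t$ is arbitrary, the result follows. □

The first main result concerns the control

$$
u=u_*\big(x,\,p(x,b),\,u_{\rm d};\,0,\,1/h_*(x)\big). \tag{10}
$$

**Theorem 1.** Let Assumption 1 hold, possibly with $\gamma=0$, and consider (1), (5), (6), and (10). Then:

(a) For all $(x,b)\in\mathcal S\times\mathbb R^\nu$, some $u\in\mathcal U$ satisfies $\psi(x,p(x,b),u)\ge0$.

(b) The control is admissible and locally Lipschitz on $\mathcal S\times\mathbb R^\nu\times\mathcal U$.

(c) If $h_*(x)\ge M/\alpha$, then $u=u_{\rm d}$.

(d) For every $x_0\in\mathcal S$ and all nonanticipating $w$ and $u_{\rm d}$, with probability one, the solution exists and $x(t)\in\mathcal S$ for all $t\ge0$.

*Proof.* To prove (a), let $p_k$ be a largest weight. By (6), $z_k+\frac12\ge\max_jz_j-\frac12$. Thus, $h_k(x)\ge0$, and Proposition 2 applies.

Parts (b) and (c) follow from Proposition 3(a) and (c).

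To prove (d), combine (a) with Proposition 3(b) to obtain $\psi\ge-d_{\mathcal U}h_*$ along the solution. Since $\dot h_j\ge D_j(x,u)$, inequality (7) holds with $\lambda=\alpha+d_{\mathcal U}$. Proposition 4 completes the proof. □

Taking $\alpha\ge M/\delta$ yields (O1)–(O3). The safety proof uses only the constraint. Thus, any other nonanticipating admissible control that satisfies $\psi\ge0$ is also safe with probability one.

The second main result requires no barrier functions. Let $u_{{\rm b}_1},\dots,u_{{\rm b}_\nu}:\mathbb R^n\to\mathcal U$ be locally Lipschitz backup controls, and let $\mathcal O_1,\dots,\mathcal O_\nu\subseteq\mathcal S_{\rm s}$ be nonempty, bounded, and open.

**Assumption 2.** For every $j$ and every constant $w\in\mathcal W$, the set $\mathcal O_j$ is forward invariant for (1) with $u=u_{{\rm b}_j}(x)$.

Let $h_j(x)$ be the distance from $x$ to $\mathbb R^n\setminus\mathcal O_j$. Then, $\mathcal S=\bigcup_j\mathcal O_j$, and we can take $\ell=1$ and $M=\bar v$. For $\delta>0$, consider

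$$
u=\chi u_{\rm d}+(1-\chi)\sum_jp_j(x,b)\,u_{{\rm b}_j}(x),\qquad\chi\triangleq\min\{1,h_*(x)/\delta\}. \tag{11}
$$

This is a jittered counterpart of the blended backup control in [3].

**Theorem 2.** Let Assumption 2 hold. Then, for all nonanticipating $w$ and $u_{\rm d}$, the control given by (5), (6), and (11) satisfies (O1)–(O3) with $\mathcal S=\bigcup_j\mathcal O_j$.

*Proof.* Properties (O2) and (O3) follow from (11) and the convexity of $\mathcal U$. To prove (O1), we verify (7).

Let $L$ be a common Lipschitz constant on $\mathcal X$ of the vector fields $f(\cdot,w)+gu_{{\rm b}_j}$. Fix $j$ and $w$, and let $\phi_\theta$ be the corresponding flow. We claim that, for $x\in\mathcal S$ and small $\theta>0$,

$$
h_j(\phi_\theta(x))\ge e^{-L\theta}h_j(x). \tag{12}
$$

If $x\notin\mathcal O_j$, then the right side is zero. Otherwise, let $y$ be a point of $\mathbb R^n\setminus\mathcal O_j$ nearest to $\phi_\theta(x)\in\mathcal O_j$. The point $y$ lies on the boundary of $\mathcal O_j$, so its backward trajectory exists and stays in $\mathcal X$ for time $1/\bar v$. Forward invariance implies $\phi_{-\theta}(y)\notin\mathcal O_j$. By Gronwall's inequality,

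$$
h_j(x)\le\|x-\phi_{-\theta}(y)\|\le e^{L\theta}\|\phi_\theta(x)-y\|,
$$

which is (12).

Now consider a time at which (1) holds and each $h_j(x(t))$ is differentiable. Apply (12) with $w$ frozen at its current value. Since $h_j$ is 1-Lipschitz,

$$
\dot h_j\ge-Lh_j-\big\|g(x)\big(u-u_{{\rm b}_j}(x)\big)\big\|.
$$

Any $v_1,v_2\in\mathcal U$ satisfy $\|g(x)(v_1-v_2)\|\le2M$. Hence, (11) shows that the norm above is at most $2M\chi+2M(1-p_j)$. Multiplying by $p_j$ and summing gives (7) with $\lambda=L+2M/\delta$. Proposition 4 then gives (O1). □

**Remark 2.** In [3, Section 6], $\mathcal S_{*_j}$ is the set of states from which the $j$th backup stays safe and reaches its invariant terminal set within the horizon. It is shown there that $\mathcal S_{*_j}$ is forward invariant under that backup. Its interior is also forward invariant, because flow maps are open. Thus, if $\mathcal S_{\rm s}$ is bounded, Theorem 2 applies to the nonempty interiors of the sets $\mathcal S_{*_j}$ under the hypotheses of [3] alone. The required distance functions may be costly to evaluate.

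The next result shows that Assumption 1 can be met on any bounded set that can be kept safe with a margin.

**Proposition 5.** Let $\mathcal K$ be a nonempty bounded set whose closure lies in the interior of $\mathcal S_{\rm s}$. Suppose that there is $\bar e>0$ with the following property. For every initial condition in $\mathcal K$ and all constants $w\in\mathcal W$ and $e\in\mathbb R^n$ with $\|e\|\le\bar e$, some admissible input keeps the solution of

$$
\dot x=f(x,w)+g(x)u+e
$$

in $\mathcal K$ for all time. Then, there are finitely many quadratic functions $h_j$ that satisfy Assumption 1 with $\gamma>0$ and for which $\mathcal K\subseteq\mathcal S\subseteq\mathcal S_{\rm s}$.

*Proof.* Write $F(x,u,w)\triangleq f(x,w)+g(x)u$. Let $L>0$ be a Lipschitz constant of $F$ in $x$ on the closed unit neighborhood of $\mathcal K$. Choose $0<a<\min\{1,\bar e/L\}$ such that the closed $a$-neighborhood of $\mathcal K$ lies in $\mathcal S_{\rm s}$.

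Let $\operatorname{dist}(x,\mathcal K)=a$, let $y\in\operatorname{cl}\mathcal K$ be a nearest point, and let $\xi\triangleq x-y$. Every $y'\in\mathcal K$ satisfies $\|y'-x\|\ge a$, and thus

$$
\xi^{\rm T}(y'-y)\le\tfrac12\|y'-y\|^2. \tag{13}
$$

Fix $w$, set $e=\bar e\xi/a$, and choose $y_k\in\mathcal K$ converging to $y$. A trajectory from $y_k$ that stays in $\mathcal K$ equals $y_k+t(F(y_k,\bar u,w)+e)+O(t^2)$ at time $t$, uniformly in $k$. Here, $\bar u\in\mathcal U$ is its average input. Substitute this point into (13), let $k\to\infty$, divide by $t$, and let $t\to0$. This gives

$$
\min_{u\in\mathcal U}\xi^{\rm T}F(y,u,w)\le-\bar ea.
$$

The minimizing input does not depend on $w$. Hence,

$$
\min_{u\in\mathcal U}\max_{w\in\mathcal W}\ (x-y)^{\rm T}F(x,u,w)\le-\bar ea+La^2<0.
$$

By compactness, there is $\zeta\in(0,a)$ such that the left side is negative whenever $y\in\operatorname{cl}\mathcal K$, $\|x-y\|=a$, and $\operatorname{dist}(x,\mathcal K)\ge a-\zeta$.

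Let $\bar y_1,\dots,\bar y_\nu\in\operatorname{cl}\mathcal K$ be a $\zeta$-net of $\operatorname{cl}\mathcal K$, and define $h_j(x)\triangleq a^2-\|x-\bar y_j\|^2$. Then, $\mathcal K\subseteq\mathcal S\subseteq\mathcal S_{\rm s}$. If $h_j(x)=h_*(x)=0$, then $\|x-\bar y_j\|=a$ and $\operatorname{dist}(x,\mathcal K)\ge a-\zeta$, so $\max_uD_j(x,u)>0$. Remark 1 completes the proof. □

The set of states visited by any deterministic causal controller, under all disturbance signals $(w,e)$, has the invariance property in Proposition 5. Thus, if such a controller keeps a bounded region safe with positive clearance, then the filter (10) can protect the same region almost surely.

## 6 Safety with Bounded Gain and Redundant Channels

The filters in Section 5 use the exact state, and their gain can grow without bound as $h_*\to0$. This section fixes $\rho$ and generates the jitter independently of the state.

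Let Assumption 1 hold with $\gamma>0$, and choose

$$
\epsilon\triangleq\frac{\gamma}{2\alpha},\qquad\Delta\triangleq\frac\epsilon8,\qquad\mu\triangleq\frac{1+2d_{\mathcal U}}{\gamma},\qquad\rho\ge\max\Big\{1,\frac{\log\nu}{\Delta}\Big\}.
$$

Increasing $\alpha$ makes $\epsilon$ as small as desired. Define

$$
{\rm d}b=-\alpha b\,{\rm d}t+\sigma\,{\rm d}B,\qquad\sigma\triangleq2\sqrt{M/\rho},\qquad b(0)=0, \tag{14}
$$

$$
p(x,b)\triangleq P_\rho\big(h(x)+\operatorname{sat}_\Delta(b)\big),\qquad\kappa(x,b,v)\triangleq u_*\big(x,p(x,b),v;\gamma,\mu\big). \tag{15}
$$

Proposition 3(c) gives $\kappa(x,b,v)=v$ whenever $h_*(x)\ge(M+\gamma)/\alpha$.

Suppose that one or more *channels* compute the control. Channel $i$ receives a measurement $y_i$ and issues a command $u_i$, where

$$
\|y_i(t)-x(t)\|\le\eta,\qquad u_i=\kappa(y_i,b,u_{\rm d}). \tag{16}
$$

The applied input $u(t)\in\mathcal U$ is *consistent* if each of its entries lies between the smallest and largest of the corresponding entries of the commands. This covers averaging, voting, and handing command from one channel to another. It also covers agents that each apply their own part of a joint input, provided that the assembled input is admissible. Since (14) does not involve $x$, the channels can generate $b$ from a random seed shared in advance.

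**Theorem 3.** Let Assumption 1 hold with $\gamma>0$. There exists $\eta_0>0$, independent of $\rho$ and of the number of channels, with the following property. Let $\rho\eta\le\eta_0$ and $h_*(x_0)\ge\epsilon$. Consider any nonanticipating signals that satisfy (1) and (14)–(16) with a consistent input. Then, for all $T\ge0$,

$$
\mathbb P\Big(\min_{t\in[0,T]}h_*(x(t))\le\frac\epsilon4\Big)\le(\nu+1)\Big(1+\frac{\alpha T}{2}\Big)\exp\Big(-\frac{\alpha\epsilon^2\rho}{512M}\Big). \tag{17}
$$

*Proof.* Let $\tau$ be the first time at which $h_*(x)=2\Delta$ or $\max_j|b_j|=\Delta$. It suffices to bound $\mathbb P(\tau\le T)$.

First, we bound $\psi$ on $[0,\tau]$, with $p=p(x,b)$ evaluated at the true state. An index $k$ of largest weight satisfies $h_k\ge h_*-2\Delta\ge0$. Thus, Propositions 2 and 3(b) give

$$
\psi\big(x,p,\kappa(x,b,u_{\rm d})\big)\ge\gamma/2=8\alpha\Delta.
$$

By Propositions 1(b) and 3(a), $\kappa$ is Lipschitz in $x\in\mathcal X$ with constant $L_1\rho$, where $L_1$ does not depend on $\rho$, $b$, or $v$. If $\eta\le1$, then each $y_i\in\mathcal X$, and consistency gives $\|u-\kappa(x,b,u_{\rm d})\|\le\sqrt m\,L_1\rho\eta$. The function $\psi$ is Lipschitz in $u$ with constant $\ell\max_{\mathcal X}\|g\|$. Hence, a sufficiently small $\eta_0\in(0,1]$ ensures that

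$$
\psi(x,p,u)\ge7\alpha\Delta\qquad\text{on }[0,\tau]. \tag{18}
$$

Next, let $H\triangleq\operatorname{softmax}_\rho(h(x)+b)$. On $[0,\tau]$, the saturation in (15) is inactive, and Proposition 1(a) gives

$$
h_*-2\Delta\le H\le h_*+\Delta. \tag{19}
$$

Itô's formula and Proposition 1(b) yield

$$
{\rm d}H=\Big[\sum_jp_j\dot h_j+2M(1-\|p\|^2)-\alpha p^{\rm T}b\Big]{\rm d}t+\sigma p^{\rm T}{\rm d}B.
$$

By (18) and (19), the bracket is at least $\alpha(6\Delta-h_*)\ge\alpha(4\Delta-H)$.

Define a scalar process $b_0$ by

$$
{\rm d}b_0=-\alpha b_0\,{\rm d}t+\sigma\mathbf 1_{\{t<\tau\}}\,p^{\rm T}{\rm d}B,\qquad b_0(0)=0.
$$

Then, $Y\triangleq H-4\Delta-b_0$ is absolutely continuous on $[0,\tau]$, with $Y(0)>0$ and $\dot Y\ge-\alpha Y$. Therefore, $H\ge4\Delta+b_0$ on this interval. If $h_*(x(\tau))=2\Delta$, then (19) gives $H(\tau)\le3\Delta$, so $b_0(\tau)\le-\Delta$. Thus, $\tau\le T$ implies that $|b_j|$ reaches $\Delta$ by time $T$ for some $j\in\{0,\dots,\nu\}$.

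Finally, each of these $\nu+1$ processes starts at zero, has drift $-\alpha b_j$, and has variance rate at most $\sigma^2$. With $\beta\triangleq\alpha/(2\sigma^2)$, the drift of $e^{\beta b_j^2}$ is at most

$$
\alpha e^{\beta b_j^2}\big(\tfrac12-\beta b_j^2\big)\le\alpha/2.
$$

Stopping when $|b_j|=\Delta$ shows that this level is reached by time $T$ with probability at most $(1+\alpha T/2)e^{-\beta\Delta^2}$. Since $\beta\Delta^2=\alpha\epsilon^2\rho/(512M)$, a union bound gives (17). □

The constants in (17) have not been optimized. For a prescribed failure probability and fixed $\alpha$, $\epsilon$, and $M$, the required $\rho$ grows only logarithmically with the horizon and the number of backups.

## 7 Necessity of Randomness and a Matching Lower Bound

With one channel, hysteresis can resolve a fork despite small measurement errors [8], [10]. With two channels, each can commit to a different backup. This section shows that no deterministic logic prevents failure in that case.

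A *two-channel controller* is a pair of causal maps. Each maps its own measurement signal and a common random seed to an admissible command signal, and is measurable in the seed. The maps may differ, depend on time, be discontinuous, and have unlimited memory. Neither channel observes the other channel or the applied input. The controller is *deterministic* if it ignores the seed. The signals $w$ and $u_{\rm d}$ are held constant.

An adversary supplies measurements with errors at most $\eta$ and selects which channel's command is applied. For a scalar input, this situation arises in a three-channel median voter with one faulty channel, since the faulty channel can copy either of the other two.

**Theorem 4.** Let $\mathcal S_{\rm s}$ be compact, and let $\Gamma$ be a fork with horizon $T$. There exists $C>0$ such that the following holds for all sufficiently small $\eta>0$. For every two-channel controller, there are an initial condition on $\Gamma$ and an adversary, using only the time and past samples of the state, such that:

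(a) The state leaves $\mathcal S_{\rm s}$ by time $T$ with probability at least $e^{-C/\eta}$.

(b) If the controller is deterministic, then the state leaves $\mathcal S_{\rm s}$ by time $T$.

*Proof.* Let $v_{\rm s}>0$ bound the right side of (1) on $\mathcal S_{\rm s}\times\mathcal U$, and let $L$ be its Lipschitz constant in $x$ there. Divide $[0,T]$ into $N\triangleq\lceil8v_{\rm s}Te^{LT}/\eta\rceil$ periods of length $T_{\rm s}\triangleq T/N$. Define

$$
d_k\triangleq2v_{\rm s}T_{\rm s}e^{LkT_{\rm s}},\qquad k=0,\dots,N,
$$

so that $d_k\le\eta/4$. Assume that $\eta/4<\operatorname{dist}(\mathcal A_0,\mathcal A_1)$. Choose $J=O(1/\eta)$ points in order along $\Gamma$, including its endpoints, with consecutive distances at most $d_0$.

We first construct a finite family of adversaries. Let $\Lambda\triangleq\frac{\eta}{2\sqrt n}\mathbb Z^n$. Every point is within $\eta/4$ of $\Lambda$. Every ball of radius $\eta/2$ contains at most $R$ points of $\Lambda$, where the integer $R$ depends only on $n$.

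A *move* at the state $x$ is a triple $(i,y_1,y_2)$, where $i\in\{1,2\}$ and $y_1,y_2\in\Lambda$ are within $\eta/2$ of $x$. For one period, the channels receive the constant measurements $y_1$ and $y_2$, and channel $i$ is in command. While the state is in $\mathcal S_{\rm s}$, it travels at most $\eta/8$ in a period, so the errors remain below $\eta$. Once the state has left $\mathcal S_{\rm s}$, the adversary supplies exact measurements.

At each state, list the moves lexicographically and repeat the last one until the list has $2R^2$ entries. A *scenario* consists of one of the $J$ initial points and a string of $N$ list positions. Each scenario defines an adversary of the required kind. The number of scenarios is

$$
J(2R^2)^N\le e^{C/\eta}, \tag{20}
$$

where $C$ depends on neither $\eta$ nor the controller.

Next, fix the seed. We show that some scenario leaves $\mathcal S_{\rm s}$. Assume for contradiction that none does. A *$k$-run* is the execution of the first $k$ moves of a scenario. Two $k$-runs are *linked* if their final states are within $d_k$ and at least one channel has received the same measurements in both.

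We claim that, for each $k\le N$, a finite chain of linked $k$-runs joins a run starting at $\Gamma(0)$ to a run starting at $\Gamma(1)$. For $k=0$, the chosen initial points form such a chain, because the measurement histories are empty.

Suppose that the claim holds for some $k<N$. Consider two consecutive runs in the chain, and let channel $i$ have the same history in both. Their final states are within $\eta/4$ of each other, so some $y\in\Lambda$ is within $\eta/2$ of both. Extend both runs by the move $(i,y,y)$. Channel $i$ again has the same history in both, so the same input is applied. By Gronwall's inequality, the new final states are within $d_ke^{LT_{\rm s}}=d_{k+1}$. Thus, the extensions are linked.

Each interior run of the old chain now has two extensions, one from each neighbor. Call their last moves $(i,y,y)$ and $(i',y',y')$. Between them, insert the extension by $(i,y,y')$. It shares the history of channel 1 with the first extension and the history of channel 2 with the second. All three begin the period at the same state, so their final states differ by at most $2v_{\rm s}T_{\rm s}\le d_{k+1}$. This produces a chain of linked $(k+1)$-runs and proves the claim.

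For $k=N$, Definition 1 implies that all final states in the chain lie in $\mathcal A_0\cup\mathcal A_1$. The first lies in $\mathcal A_0$, and the last lies in $\mathcal A_1$. Consecutive final states are closer than $\operatorname{dist}(\mathcal A_0,\mathcal A_1)$, which is a contradiction.

Thus, at least one scenario fails for every seed, which proves (b). The failure probabilities of the scenarios therefore sum to at least one, and (20) gives (a). □

Combining the last two theorems determines the order of the best failure exponent.

**Corollary 1.** Let Assumption 1 hold with $\gamma>0$, let $\mathcal S_{\rm s}$ be compact, and let $\Gamma$ be a fork in $\mathcal S$ with horizon $T$. There exist $c,C>0$ such that, for all sufficiently small $\eta>0$:

(a) With suitable $\alpha$ and $\rho$, the two-channel filter (14)–(16) fails by time $T$ with probability at most $e^{-c/\eta}$, from every point of $\Gamma$ and against every nonanticipating adversary.

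(b) No two-channel controller has a worst-case failure probability below $e^{-C/\eta}$.

*Proof.* Increase $\alpha$ until $\epsilon\le\min_\Gamma h_*$, and set $\rho=\eta_0/\eta$. For small $\eta$, this $\rho$ satisfies the lower bound in Section 6. Then, (17) gives (a) for any $c<\alpha\epsilon^2\eta_0/(512M)$. Part (b) is Theorem 4(a). □

Example 1 satisfies all the hypotheses of Corollary 1.

## References

[1] A. D. Ames, X. Xu, J. W. Grizzle, P. Tabuada, Control barrier function based quadratic programs for safety critical systems, IEEE Trans. Autom. Control 62 (2017).

[2] T. Gurriet, M. Mote, A. Singletary, P. Nilsson, E. Feron, A. D. Ames, A scalable safety critical control framework for nonlinear systems, IEEE Access 8 (2020).

[3] P. Rabiee, J. B. Hoagg, Soft-minimum and soft-maximum barrier functions for safety with actuation constraints, arXiv:2305.10620 (2023).

[4] A. Alan, B. De Schutter, Uniform feasibility for smoothed backup control barrier functions, arXiv:2511.13499 (2025).

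[5] P. Glotfelter, J. Cortés, M. Egerstedt, Nonsmooth barrier functions with applications to multi-robot systems, IEEE Control Syst. Lett. 1 (2017).

[6] T. G. Molnar, A. D. Ames, Composing control barrier functions for complex safety specifications, IEEE Control Syst. Lett. 7 (2023).

[7] P. Ong, D. E. J. van Wijk, M. de Sa, J. W. Burdick, A. D. Ames, SafeSpace: Aggregating safe sets from backup control barrier functions under input constraints, arXiv:2604.03536 (2026).

[8] R. G. Sanfelice, M. J. Messina, S. E. Tuna, A. R. Teel, Robust hybrid controllers for continuous-time systems with applications to obstacle avoidance and regulation to disconnected set of points, Proc. Amer. Control Conf. (2006).

[9] L. Lamport, Buridan's principle, Found. Phys. 42 (2012).

[10] R. Goebel, C. Prieur, A. R. Teel, Smooth patchy control Lyapunov functions, Automatica 45 (2009).

[11] R. Montgomery, R. G. Sanfelice, Hybrid control, Morse theory and Ivan Kupka, NSF Public Access Repository, no. 10594194.

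[12] R. Pemantle, Nonconvergence to unstable points in urn models and stochastic approximations, Ann. Probab. 18 (1990).

[13] A. Kalai, S. Vempala, Efficient algorithms for online decision problems, J. Comput. Syst. Sci. 71 (2005).

[14] R. Khasminskii, Stochastic Stability of Differential Equations, 2nd ed., Springer, 2012.

[15] A. Clark, Control barrier functions for stochastic systems, Automatica 130 (2021).

[16] N. N. Krasovskii, A. I. Subbotin, Game-Theoretical Control Problems, Springer, 1988.

[17] M. J. Fischer, N. A. Lynch, M. S. Paterson, Impossibility of distributed consensus with one faulty process, J. ACM 32 (1985).

[18] H. Attiya, K. Censor-Hillel, Lower bounds for randomized consensus under a weak adversary, SIAM J. Comput. 39 (2010).

[19] M. O. Rabin, Randomized Byzantine generals, Proc. IEEE Symp. Found. Comput. Sci. (1983).
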